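\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\bq}{{\mathbf q}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Var}{\operatorname{Var}}

\title{Inference of Entropies at Unknown Cardinality\\ from Coincidences Between Temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study entropy estimation for a system whose temperature can be set, but whose energies and number of states $K$ are unknown. The only data are coincidences among independent equilibrium samples. If the system may be heated slightly and cooled at will, we construct an estimator with guaranteed error bars for every distribution that stays normalizable when heated. For each such distribution we find an explicit sample size $N_*$ that any estimator with this guarantee needs, up to a constant. Ours attains it up to a factor polynomial in the inverse accuracy and in a tail parameter that is $O(\ln K)$. The size $N_*$ never exceeds Ma's scale $e^{S/2}$, and it can be exponentially smaller. If instead the inverse temperature can change only by a fixed fraction $r$, the worst case cost for large $K$ is $K^{1-\Theta(1/\sqrt{\ln(1/r)})}$.
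\end{abstract}

\section{Introduction}

The entropy $S$ of a large system is hard to measure because almost none of its states, which we also call {\em bins}, is ever observed. Ma pointed out that this need not be fatal \cite{ma}. If $K$ bins are equally likely, repetitions appear after about $\sqrt K=e^{S/2}$ samples, and their number reveals $S$. Nemenman \cite{nem} found the same behavior in the $K\to\infty$ limit of the Bayesian NSB estimator \cite{nsb}, where a few coincidences fix the estimate and $K$ need not be known. He also warned that the prior supplies the unseen tail of the distribution, so that the answer is wrong when the true tail is too long. A model independent method remained the goal.

For samples from a single distribution, this goal is out of reach. With $K$ known, constant accuracy takes of the order of $K/\ln K$ samples in the worst case \cite{vv,wy,jvhw}. With $K$ unknown there is no universal rate of convergence \cite{ak}, and finite error bars require an assumption about the tail \cite{ckkw}. Coincidences do measure R\'enyi entropies of integer orders efficiently \cite{aost,skorski}, but these can be far from $S$. The problem becomes much easier if samples come with their probabilities or energies \cite{cr,hk}, but then one already has a model.

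We return to Ma's physical setting and allow one more operation: changing the temperature by a known factor. Energies remain unobserved. We will show that slight heating and unrestricted cooling yield an estimator that needs no prior, no value of $K$, and no bound on the tail. It only requires that the heated system be normalizable. Its cost is governed by $N_*$, roughly the sample size at which a state drawn at the original temperature first coincides with a state drawn at the same or a lower one. We will prove that, for {\em each} distribution, no reliable method can stop much earlier (Theorems~\ref{upper} and~\ref{lower}). At fixed accuracy and confidence, the two bounds differ by at most a power of $\ln K$. They therefore give the exact exponential growth rate of the cost with the size of a spin system.

We will then ask how much control of the temperature is needed. If the inverse temperature can vary only by a fixed fraction $r$, the worst case cost is $K^{1-\gamma}$ with $\gamma$ of the order of $1/\sqrt{\ln(1/r)}$, and this order is optimal (Theorem~\ref{narrow}). Thus any fixed range of temperatures beats $K/\ln K$ by a power of $K$, but a narrow range cannot restore the square root law.

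\section{Summary of coincidence counting}
\label{summary}

Let $\bq=\{q_i\}$, with $q_1\ge q_2\ge\dots>0$, be a distribution on $K\le\infty$ bins, and let $S=-\sum_i q_i\ln q_i$. For $N$ samples with a small number $\Delta\ge 1$ of repetitions, Ref.~\cite{nem} obtains $\widehat S\approx C_\gamma-\ln2+2\ln N-\psi_0(\Delta)$, where $C_\gamma$ is Euler's constant and $\psi_0$ is the digamma function. When no bin is well sampled, $\Delta$ is about $N^2\sum_i q_i^2/2$. So this formula, like Ma's, responds to the collision entropy $S_2=-\ln\sum_iq_i^2\le S$. The difference $S-S_2$ has to be assumed.

To measure that difference, we regard $\bq$ as a Boltzmann distribution at inverse temperature $\beta=1$. At other temperatures,
\begin{equation}
q_i(\beta)=\frac{q_i^\beta}{Z(\beta)},\qquad Z(\beta)=\sum_iq_i^\beta,\qquad F=\ln Z .
\end{equation}
The function $F$ is convex and nonincreasing, with $F(1)=0$, $F'(1)=-S$, and $F(2)=-S_2$. This relation between free energies and R\'enyi entropies is well known \cite{baez,mw}. Samples taken at $\beta_1,\dots,\beta_j$ all coincide with probability
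\begin{equation}
C(\beta_1,\dots,\beta_j)=\sum_i\prod_sq_i(\beta_s)=\frac{Z(\beta_1+\dots+\beta_j)}{Z(\beta_1)\cdots Z(\beta_j)}
\label{coinc}
\end{equation}
(see Ref.~\cite{bals} for such mixed coincidence probabilities in general). Hence $\ln C(\beta,\beta)-\ln C(\beta-h,\beta+h)$ is a second difference of $F$. Since Taylor's formula reads
\begin{equation}
S=S_2+\int_1^2(2-\beta)F''(\beta)\,d\beta ,
\end{equation}
coincidences between temperatures contain the missing term.

We now fix the rules. Let $0<r\le1/2$ be given, and call $\bq$ {\em admissible} if $Z(1-r)<\infty$. Every distribution with finite $K$ is admissible. A {\em procedure} repeatedly chooses some $\beta\ge1-r$, using its past observations if it wishes, and receives an independent sample from $\bq(\beta)$. It learns only which earlier samples are in the same bin. It is {\em $(\epsilon,\delta)$--reliable} if, for every admissible $\bq$, the probability that it stops with an error larger than $\epsilon$ is at most $\delta$. We take $0<\epsilon\le1$ and $0<\delta<1$.

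Two properties of $\bq$ will determine the cost, and the procedure knows neither. The first is the tail parameter
\begin{equation}
\Lambda=\min\{L\in\mathbb N:\ L\ge1/r,\ Z(1-1/L)\le e\}.
\end{equation}
It is finite for admissible $\bq$. Jensen's inequality gives $S\le\Lambda$, and $Z(1-1/L)\le K^{1/L}$ gives $\Lambda\le\lceil\max(1/r,\ln K)\rceil$. For the second, put $\bar q_i=\sup_{\beta\ge1}q_i(\beta)$ and
\begin{equation}
\Phi_B(N)=N\sum_iq_i\min\{1,Nq_i(B)\},\qquad \Phi(N)=N\sum_iq_i\min\{1,N\bar q_i\}.
\end{equation}
Up to a constant factor, $\Phi_B$ counts how many of $N$ samples at $\beta=1$ are expected to fall into bins discovered by $N$ samples at $\beta=B$. We define $N_*$ by
\begin{equation}
\Phi(N_*)=1 .
\label{Nstar}
\end{equation}
Both $\Phi(N)/N$ and $\Phi_B(N)/N$ are nondecreasing. At $N=e^{S_2/2}$ we have $Nq_i\le1$ for all $i$, so $\Phi(N)\ge\Phi_1(N)=1$. Thus
\begin{equation}
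1\le N_*\le e^{S_2/2}\le e^{S/2}\le e^{\Lambda/2}.
\label{Nbound}
\end{equation}

We will often use the fact that cooling favors heavy bins. For $\beta'>\beta$, the ratio $q_i(\beta')/q_i(\beta)$ is nonincreasing in $i$. Therefore
\begin{equation}
\sum_iq_i(\beta)w_i\ \text{ is nondecreasing in $\beta$ whenever } w_1\ge w_2\ge\dots\ge0 .
\label{mono}
\end{equation}
In particular, $C(\beta,\beta')$ is nondecreasing in both arguments.

\section{Calculation of the entropy from coincidences}
\label{run}

We first describe a single {\em run} of the estimator. Its inputs are integers $L\ge1/r$ and $b\ge1$, a sample size $N$, and a failure probability $\delta'$. A run may refuse to answer. Here we show that, whatever its inputs, it gives a wrong answer with probability at most $\delta'$. Set
\begin{equation}
k=\lceil\log_4(4e^3L/\epsilon)\rceil,\quad m=4kL,\quad G=2bm,\quad \eta=\frac{\epsilon}{144\,e^3kmG^2}.
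\label{params}
\end{equation}
The run uses the grid $\beta_j=j/m$, $m-4k\le j\le G$, which extends from $1-1/L$ to $2b$. We write $F_j=F(\beta_j)$ and $g_j=F_{j+1}-F_j$.

A {\em batch} consists of two independent samples at every $\beta_j$, each of Poisson size with mean $N$. Their counts in bin $i$, denoted $x_{ij}$ and $y_{ij}$, are independent Poisson variables with mean $\lambda_{ij}=Nq_i(\beta_j)$.

Plain counts of coinciding pairs are unsuitable for distant temperatures, because their means can be dominated by heavy bins that the hotter sample never visits. Instead we use the ratio
\[
\frac{\lambda_{ij}\,\lambda_{i,l+1}}{\lambda_{i,j+1}\,\lambda_{il}}=e^{g_j-g_l},
\]
which is the same in every bin. Each bin thus supplies a $2\times2$ table, and all tables share an odds ratio. This is the situation treated by Mantel and Haenszel \cite{mh}, whose weights we borrow:
\begin{equation}
U_{jl}=\sum_i\frac{x_{ij}\,y_{i,l+1}}{n_i},\qquad V_{jl}=\sum_i\frac{x_{i,j+1}\,y_{il}}{n_i}.
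\end{equation}
Here $n_i=x_{ij}+x_{i,j+1}+y_{il}+y_{i,l+1}$, and $0/0=0$. The Poisson identity $\av{xf(x)}=\lambda\av{f(x+1)}$ gives
\begin{equation}
\av{U_{jl}}=\sum_i\lambda_{ij}\lambda_{i,l+1}\av{\frac1{n_i+2}}=e^{g_j-g_l}\av{V_{jl}} .
\label{means}
\end{equation}

For the variances we use the Poisson Poincar\'e inequality \cite{lp}. It bounds the variance of a function of independent Poisson counts $x_s$ by $\sum_s\av{x_sd_s^2}$, where $d_s$ is the change of the function when $x_s$ is lowered by one. Take $u=xy/n$ with $n=x+y+w$. Lowering $x$, $y$, or $w$ changes $u$ by at most $y/n$, $x/n$, or $u/(n-1)$, respectively, and by nothing if $n=1$. The three terms $x_sd_s^2$ are then at most $uy/n$, $ux/n$, and $uw/n$, which add up to $u$. Summing over bins,
\begin{equation}
\Var U_{jl}\le\av{U_{jl}},\qquad \Var V_{jl}\le\av{V_{jl}} .
\label{varU}
\end{equation}
We also need Ma's statistic $W_j=\sum_ix_{ij}(x_{ij}-1)$ for $m\le j\le bm$. It satisfies
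\begin{equation}
\av{W_j}=N^2e^{F_{2j}-2F_j},\qquad \Var W_j=\sum_i(2\lambda_{ij}^2+4\lambda_{ij}^3)\le2\av{W_j}+4\av{W_j}^{3/2}.
\label{varW}
\end{equation}

Since the variances are bounded in terms of the means, the data can tell us which statistics to trust. Put $M_0=4/\eta^2$ for $U$ and $V$, and $M_0=(24/\eta^2)^2$ for $W$. By Chebyshev's inequality, a statistic with mean $M$ is within $\eta\max(M,M_0)$ of $M$ with probability at least $3/4$. There are at most $3G^2$ statistics. We replace each by its median over $R=\lceil8\ln(3G^2/\delta')\rceil$ batches. By Hoeffding's inequality, all medians obey this tolerance with probability at least $1-\delta'$. Call such a run {\em typical}.

We {\em accept} a median if it is at least $2M_0$. In a typical run, an accepted median has $M\ge M_0$, so its logarithm is within $2\eta$ of $\ln M$. Conversely, every median with $M\ge4M_0$ is accepted.

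Form a graph on the indices $m-4k,\dots,G-1$ by joining $j$ and $l$ when both $U_{jl}$ and $V_{jl}$ are accepted. The run refuses unless this graph is connected and some $W_J$ is accepted. Suppose that a typical run passes this test. By Eq.~(\ref{means}), each edge gives $g_j-g_l$ within $4\eta$. Following paths gives every $g_l-g_m$ within $4G\eta$. As $F_m=0$, we may write
\[
F_j=(j-m)g_m+D_j ,
\]
where $D_j$ is a signed sum of at most $G$ differences $g_l-g_m$ and is known within $4G^2\eta$. Next, $W_J$ gives
\[
F_{2J}-2F_J=mg_m+D_{2J}-2D_J
\]
within $2\eta$, and hence $mg_m$ within $14G^2\eta$. We obtain estimates $\widehat F_j$ with
\begin{equation}
|\widehat F_j-F_j|\le\zeta\equiv18G^2\eta=\frac{\epsilon}{8e^3km},\qquad |j-m|\le4k .
\label{Fhat}
\end{equation}

The hottest point now tests the tail: the run refuses if $\widehat F_{m-4k}>2$. A typical run that does not refuse has therefore verified that $Z(1-1/L)\le e^3$. It estimates $S=-Z'(1)$ by the central difference
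\begin{equation}
\widehat S=m\sum_{j=1}^ka_j\left(e^{\widehat F_{m-j}}-e^{\widehat F_{m+j}}\right),\qquad a_j=\frac{(-1)^{j+1}(k!)^2}{j\,(k-j)!\,(k+j)!}.
\label{Shat}
\end{equation}
Since $|a_j|\le1$, the errors in Eq.~(\ref{Fhat}) contribute at most $4e^3km\zeta=\epsilon/2$. With exact inputs, Eq.~(\ref{Shat}) differentiates the polynomial interpolating $-Z$ at $2k+1$ points. Its error is then $m^{-2k}(k!)^2|Z^{(2k+1)}(\xi)|/(2k+1)!$ for some $|\xi-1|\le1/(4L)$. From $\ln^p(1/q)\le p!\,(2L)^pq^{-1/(2L)}$ we get $|Z^{(p)}(\xi)|\le p!\,(2L)^pe^3$. So this second error is at most
\[
2e^3L\,(2kL/m)^{2k}=2e^3L\,4^{-k}\le\epsilon/2 .
\]
In conclusion, a typical run either refuses or returns $\widehat S$ with $|\widehat S-S|\le\epsilon$.

\section{Which temperature to compare with?}
\label{which}

We must now find when a typical run answers. Assume $L\ge\Lambda$, so that $F_{m-4k}\le1$ and the tail test cannot cause a refusal. We will show that one temperature $B$ with a large $\Phi_B$ is enough, and then that such a temperature lies on the grid.

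Define the head of the distribution as $H=\{i:q_i\ge e^{-2L}\}$. The mass outside of it is at most $e^{-2}Z(1-1/L)<1/2$. Together with Eq.~(\ref{mono}), this gives, for $\beta\ge1$ and $w_1\ge w_2\ge\dots\ge0$,
\begin{equation}
\sum_{i\in H}q_i(\beta)w_i\ge\sum_{i\in H}q_iw_i\ge\frac12\sum_iq_iw_i .
\label{head}
\end{equation}
By convexity, $F$ drops by at most one over any interval of length $1/L$ to the right of $1-1/L$. Hence
\begin{equation}
e^{-2}\le\frac{q_i(\beta)}{q_i(\beta')}\le e^2\quad\text{for } i\in H,\ \ \beta,\beta'\ge1-1/L,\ \ |\beta-\beta'|\le1/L .
\label{compare}
\end{equation}

Let $\phi(u,v)=uv/(1+u+v)$ and $I(\beta,\beta')=\sum_{i\in H}\phi(Nq_i(\beta),Nq_i(\beta'))$. Suppose that $\beta_j,\beta_{j+1}$ are within $1/L$ of $\beta\ge1$, and that $\beta_l,\beta_{l+1}$ are within $1/L$ of $\beta'\ge1$. Applying Jensen's inequality to $1/(n_i+2)$ in Eq.~(\ref{means}), and then Eq.~(\ref{compare}), we get
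\begin{equation}
\av{U_{jl}},\ \av{V_{jl}}\ \ge\ \frac{I(\beta,\beta')}{2e^6}.
\label{edge}
\end{equation}
Further, $u\min(1,v)$ is at most $3\phi(u,v)$ if $u\le1$, and at most $3\phi(u,u)$ if $u>1$. So Eq.~(\ref{head}) yields, for all $\beta,B\ge1$,
\begin{equation}
I(\beta,B)+I(\beta,\beta)\ge\Phi_B(N)/6 .
\label{either}
\end{equation}
In words, every temperature has many coincidences either with $B$ or with itself.

Now suppose that for some grid point $B=\beta_J\in[1,b]$ and some $N_0$,
\begin{equation}
\Phi_B(N_0)\ge\frac1{64L^2},\qquad N\ge\frac{10^8L^2N_0}{\eta^2}.
\label{enough}
\end{equation}
Then $\Phi_B(N)\ge(N/N_0)\Phi_B(N_0)\ge384e^6/\eta^2$. For an index $j\ne J$, use Eq.~(\ref{either}) with $\beta=\max(1,\beta_j)$. By Eq.~(\ref{edge}), both $\av{U_{jl}}$ and $\av{V_{jl}}$ are at least $16/\eta^2=4M_0$, either for $l=J$ or for the neighbor $l=j\pm1$ that is closer to $J$. Thus the graph is connected. Also, Eq.~(\ref{mono}) gives $\Phi_B(N_0)\le N_0^2C(1,B)\le N_0^2C(B,B)$. Therefore $\av{W_J}\ge(N/N_0)^2\Phi_B(N_0)\ge4(24/\eta^2)^2$, and $W_J$ is accepted. So a typical run answers whenever Eq.~(\ref{enough}) holds, and it does not need to know $B$.

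For $b=1$ we can take $B=1$ and $N_0=e^{S_2/2}$. For $b=3L$ we claim that some $B$ works with $N_0=N_*$. Let $\Phi_{\max}$ be the largest $\Phi_B(N_*)$ over the grid points $B=1,1+1/L,\dots,b$, of which there are at most $3L^2$. By Eq.~(\ref{head}), the head contributes at least $1/2$ to $\Phi(N_*)$. We split the supremum defining $\bar q_i$ into the ranges $\beta\le b$ and $\beta\ge b$. By Eq.~(\ref{compare}), the first range contributes at most $3e^2L^2\Phi_{\max}$.

For the second range, let $s$ be the number of bins with $N_*q_i(b)\ge1$, let $\tau=\sum_{i>s}q_i(b)$, and put
\[
\Sigma=s+N_*\tau=\sum_i\min\{1,N_*q_i(b)\}\ge1 .
\]
For $i>s$ and $\beta\ge b$, Eq.~(\ref{mono}) gives $(i-s)q_i(\beta)\le\sum_{l>s}q_l(\beta)\le\tau$. Since $|H|\le e^{2L}$, summing the harmonic series bounds the contribution of this range by
\[
N_*q_1\left[s+N_*\tau(1+2L)\right]\le3LN_*q_1\Sigma .
\]
Bins with $q_i<q_1/e$ have $q_i(b)\le e^{1-b}q_i/q_1$. As $q_1\ge e^{-S}\ge e^{-L}$ and $N_*\le e^{L/2}$, these bins add at most $e^{1-3L/2}<1/2$ to $\Sigma$. The other bins thus carry at least half of $\Sigma$, and $\Phi_b(N_*)\ge N_*q_1\Sigma/(2e)$. Combining the two ranges and using $L\ge2$,
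\begin{equation}
\frac12\le(3e^2L^2+6eL)\,\Phi_{\max}\le32L^2\,\Phi_{\max},
\end{equation}
which proves the claim.

\section{Arbitrary cardinalities}
\label{arbitrary}

It remains to remove the inputs $L$ and $N$. For integers $u,v\ge1$, consider the run with $L=2^{u-1}\lceil1/r\rceil$, $N=2^v$, and $\delta'=\delta/(6u^2v^2)$. Take $b=3L$ throughout, or $b=1$ throughout. The expected number of samples in each run is known in advance. We perform the runs in increasing order of this cost and report the first answer. All runs are typical with probability at least $1-\delta/2$.

By Sec.~\ref{which}, we then stop no later than a run with $\Lambda\le L\le2\Lambda$ and with $N$ within a factor of two of the bound in Eq.~(\ref{enough}). Its cost is $Q\le2GNR$. By Eqs.~(\ref{Nbound}, \ref{params}), $Q$ is at most $N_0/\epsilon^2$ times a polynomial in $\Lambda$ and $\ln(1/\epsilon\delta)$, and $\ln Q$ is bounded by such a polynomial too. Each run costs at least $\max(L,N)$, so at most $(1+\log_2Q)^2$ runs cost $Q$ or less. Their total sample size is Poisson, with a mean $\mu$ between $Q$ and $Q(1+\log_2Q)^2$. It exceeds $2\mu$ with probability at most $e^{-\mu/3}\le e^{-R/3}\le\delta/2$. We have proved the following.

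\begin{theorem}
\label{upper}
Suppose that all $\beta\ge1-r$ are available. There is a procedure, depending only on $r$, $\epsilon$, and $\delta$, such that for every admissible $\bq$, with probability at least $1-\delta$, it returns $S$ within $\epsilon$ after at most
\[
c_0\,\frac{N_*}{\epsilon^2}\left(\Lambda+\ln\frac1{\epsilon\delta}\right)^{c_0}
\]
samples, where $c_0$ is an absolute constant. If only $1-r\le\beta\le2$ is available, the same holds with $e^{S_2/2}$ in place of $N_*$.
\end{theorem}

Could another procedure be much faster, even on one distribution? To see that it cannot, we adapt the long tailed example of Ref.~\cite{nem}. Fix an admissible $\bq$ and a procedure, and follow it for at most $N=\lfloor N_*/10\rfloor$ samples. Call a sample {\em cold} if $\beta>1$, and {\em hot} otherwise. Consider a dummy experiment in which all samples are drawn from $\bq(\beta)$, but every coincidence involving a hot sample is concealed. It agrees with the real experiment until the first such coincidence.

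In the dummy experiment, the bins of the hot samples influence nothing. Given everything else, they are independent with their nominal distributions. The set $A$ of bins visited by cold samples contains $i$ with probability at most $\min(1,N\bar q_i)$. For hot $\beta$, convexity gives $F(\beta)\ge(1-\beta)S$, and so
\[
q_i(\beta)\le q_i^\beta\,(e^{-S})^{1-\beta}\le q_i+e^{-S}.
\]
Thus some hot sample falls into $A$ with probability at most $\Phi(N)+N^2e^{-S}$. Two given hot samples coincide with probability at most $C(1,1)=e^{-S_2}$. By Eqs.~(\ref{Nstar}, \ref{Nbound}), the chance that anything is concealed is at most
\begin{equation}
\Phi(N)+\tfrac32N^2e^{-S_2}\le0.115 .
\label{conceal}
\end{equation}

Now let $\bq'$ consist of the masses $q_i/2$ and of $M$ new bins of mass $1/(2M)$. It is admissible, and its entropy is at least $\frac12\ln M$. A sample from $\bq'(\beta)$ can be generated by drawing from $\bq(\beta)$ and, with probability $M^{1-\beta}/(M^{1-\beta}+Z(\beta))$, replacing the result by a uniformly chosen new bin. Apply these replacements in the dummy experiment, whose law does not depend on $M$. By dominated convergence, the probability that a cold sample is replaced tends to zero as $M\to\infty$. So does the probability that two replacements coincide. Hence the records under $\bq$ and under $\bq'$ are each within $0.115+o(1)$ of the dummy record in total variation.

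For large $M$, an answer within $\epsilon$ of $S(\bq)$ is wrong for $\bq'$. A reliable procedure therefore produces such an answer within $N$ samples of $\bq$ with probability at most $\delta+0.23$. It produces any other answer with probability at most $\delta$. This gives our second result.

\begin{theorem}
\label{lower}
Let $\delta\le1/10$. For every $(\epsilon,\delta)$--reliable procedure and every admissible $\bq$, the procedure takes more than $N_*/10$ samples with probability greater than $1/2$.
\end{theorem}

Some heating is indispensable. Give the $M$ new bins a total mass of $1/\sqrt{\ln M}$ instead of $1/2$. The entropy still diverges, while the chance of drawing a new bin tends to zero uniformly in $\beta\ge1$. So a reliable procedure that never heats can stop with probability at most $2\delta$.

As an example, take $n$ independent spins, each excited with probability $p<1/2$. Let $\mathcal H(u)$ be the binary entropy, and let $\mathcal D(u)$ be the binary relative entropy of $u$ with respect to $p$. Cooling lowers the excitation probability to any value in $(0,p]$. So configurations with a fraction $u\le p$ of excited spins have $\bar q_i=e^{-n\mathcal H(u)}$, and their total mass is $e^{-n\mathcal D(u)+O(\ln n)}$. Those with $u>p$ have $\bar q_i\le e^{-n\mathcal H(p)}$. Since $\mathcal D$ decreases and $\mathcal D+\mathcal H$ increases on $[0,p]$, Eq.~(\ref{Nstar}) gives
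\begin{equation}
\frac{\ln N_*}{n}\to\min_{u\le p}\max\left\{\mathcal D(u),\frac{\mathcal D(u)+\mathcal H(u)}2\right\}=\mathcal H(u_*),\qquad \mathcal H(u_*)=\mathcal D(u_*).
\end{equation}
Here $\Lambda=O(n)$, so this is the exact exponent of the cost. For $p=0.1$ it is about $0.066$, compared with $0.099$ for $e^{S_2/2}$, $0.163$ for $e^{S/2}$, and $0.347$ for $\sqrt K$. The procedure achieves this without being told that the system is made of spins.

\section{Small changes of temperature}
\label{small}

Often the temperature cannot be halved. We now allow only $|\beta-1|\le r$, and we ask for the worst case cost when there are at most $K$ bins, with $K$ known. All limits are taken as $K\to\infty$ at fixed $r$ and $\epsilon$, and the parameters of Sec.~\ref{run} are no longer in use.

By Eq.~(\ref{coinc}), $j$--fold coincidences see $Z$ in a short window around $\beta=j$. Multiplying $Z$ by $A^j$ on the $j$th window, for each $j$, changes none of these probabilities, yet it changes the entropy by $\ln A$. To exclude this, we will continue $Z$ analytically from one window to the next, at a place where $F$ is nearly straight.

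Decreasing $r$ if necessary, assume $r\le1/100$. Put
\[
k=\left\lceil20\sqrt{\ln(1/r)}\right\rceil,\quad \gamma=\frac1{8k},\quad d=\left\lceil\frac{10\ln K}{k^2}\right\rceil,\quad h=\frac{r}{d\,\lceil\ln^2K\rceil}.
\]
Then $k\ge43$, $kr\le1$, and $h$ is of the order of $\ln^{-3}K$. For $\beta\ge1$ we have $F''(\beta)\le\sum_iq_i(\beta)\ln^2q_i(\beta)=O(\ln^2K)$. So $\widetilde S=-F(1+h)/h$ equals $S+o(1)$, and it is enough to estimate $\widetilde S$. All statements below about the data hold with probability tending to one.

First take $K^{1-\gamma}\ln^8K$ samples at $\beta=1$. By Chernoff's bound, they either exhibit a bin with $q_i\ge K^{\gamma-1}/4$ or show that $q_1\le K^{\gamma-1}$. In the first case we take as many samples again at $1$ and at $1+h$. These give $q_i$ and $q_i(1+h)\ge q_i/2$ with relative errors $o(h)$. Since $F(1+h)=(1+h)\ln q_i-\ln q_i(1+h)$, we are done.

In the second case, $Z(\beta)\ge K^{1-\beta}$ implies $q_i(\beta)\le K^{2\gamma-1}$ for $1\le\beta\le1+r$. For $j\le k$, take independent Poisson samples of mean size $N=K^{1-\gamma}$ at $\beta_1,\dots,\beta_j$, with counts $x_{is}$. The statistic $\sum_i\prod_sx_{is}$ has mean $N^jC(\beta_1,\dots,\beta_j)$, which is at least $N^jK^{1-j}$ by Chebyshev's sum inequality. Its variance is at most $(1+K^\gamma)^j$ times its mean. Its relative variance is therefore at most $2^kK^{2\gamma k-1}=2^kK^{-3/4}$. So we can measure $O(\ln^3K)$ such probabilities, all with relative error at most $K^{-1/3}$.

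On the grid $\beta=1,1+h,\dots,1+r$, pair coincidences give the second differences of $F(\beta)+(\beta-1)\widetilde S$. This function vanishes at the first two points, so summation gives it on the whole grid. Adding $j$ times its value to $\ln C(\beta,\dots,\beta)=F(j\beta)-jF(\beta)$, we obtain
\begin{equation}
Y_j(s)=F(j+s)+s\widetilde S,\qquad 1\le j\le k,\quad s=0,jh,2jh,\dots,jr,
\end{equation}
all within $K^{-1/4}$. In particular, we know each $F(j)=Y_j(0)$ to this accuracy.

The slopes $\Gamma_j=F(j+1)-F(j)$ are nondecreasing and lie between $-S\ge-\ln K$ and $\ln q_1\le(\gamma-1)\ln K$. The indices $1,\dots,k-1$ contain at least $k/16$ consecutive stretches of nine steps. On one of them, $\Gamma_{j+4}-\Gamma_{j-5}\le16\gamma\ln K/k=2\ln K/k^2$. Choose the stretch with the smallest measured increase. By convexity, $F'$ then varies by at most $2\ln K/k^2+1$ on $[j-4,j+4]$.

Let $a$ be the measured value of $[Y_j(jh)-Y_j(0)]/(jh)$. It is within one of $\widetilde S+F'(\xi)$ for some $\xi\in[j,j+1]$. Consider the entire function
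\[
X(z)=\frac{Z(j+z)}{Z(j)}\,e^{(\widetilde S-a)z}.
\]
With $v=2\ln K/k^2+2$, we have $|\ln X(s)|\le v|s|$ for real $|s|\le4$. Hence $X(1)\ge e^{-v}$, and $|X(z)|\le X(\operatorname{Re}z)\le e^{4v}$ for $|z|\le4$.

We know $X(s)=\exp[Y_j(s)-Y_j(0)-as]$ with relative error $O(K^{-1/4})$ at the $d+1$ points $s=0,jr/d,\dots,jr$, which lie in $[0,1]$. We extrapolate to $s=1$ with the interpolating polynomial. Hermite's remainder formula on the circle $|z|=4$ bounds the error for exact data by $e^{4v}3^{-d}$. The absolute values of the Lagrange weights add up to at most $2^d(jr/d)^{-d}/d!\le(2e/r)^d$. So the relative error in $X(1)$ is
\begin{equation}
O\left(e^{5v}\left[3^{-d}+(2e/r)^dK^{-1/4}\right]\right).
\end{equation}
This tends to zero, because $e^{5v}=O(e^d)$ and $10[1+\ln(2e/r)]/k^2<1/4$. Finally,
\begin{equation}
\widetilde S=a+\ln X(1)-\Gamma_j .
\end{equation}
We have estimated $S$ with vanishing error, using at most $K^{1-1/(16k)}$ samples for large $K$.

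\section{Can small changes do better?}
\label{better}

The preceding method works least well when $F$ bends by the same amount between every two integers. This suggests building hard examples from log--normal weights. Stieltjes showed that a periodic modulation of such weights can leave all integer moments unchanged \cite{stieltjes}. We will choose a modulation that controls entire windows around the integers, and then compare two random distributions through their moments, as in Refs.~\cite{vv,wy}.

Let $m$ be a large integer and $n=48m$. For $\sigma=0,1$ and a polynomial $f$ of degree less than $m$, define
\begin{equation}
\Theta_\sigma[f](z)=\sum_{j\in\mathbb Z}e^{3\sigma j-nj^2/2}\,z^{nj}f(ze^{-j}).
\end{equation}
Shifting $j$ by one shows that
\begin{equation}
\Theta_\sigma[f](ez)=e^{3\sigma+n/2}z^n\,\Theta_\sigma[f](z).
\label{theta}
\end{equation}

Let $\|f\|$ be the largest absolute value of a coefficient of $f$, and let $T_\sigma f$ be the Taylor polynomial of $\Theta_\sigma[f]$ at $z=1$ of degree less than $m$. On the disc $|z-1|\le1/5$ we have $|\ln|z||<1/4$, so the terms with $j\ne0$ add up to at most
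\[
m\,e^{m/4}\|f\|\sum_{j\ne0}e^{(3+m-n/4)|j|}\le e^{-5m}\|f\| .
\]
Cauchy's estimate and the binomial expansion of $(z-1)^s$ then give $\|T_\sigma f-f\|\le10^me^{-5m}\|f\|\le\|f\|/7$. Take $f_0=1+z+\dots+z^{m-1}$ and $f_1=T_1^{-1}T_0f_0$. Then $\|f_1-f_0\|\le1/3$, so both polynomials have positive coefficients. We may therefore write
\[
Z_\sigma(\beta)\equiv\Theta_\sigma[f_\sigma](e^\beta)=\sum_{\ell\in\mathbb Z}\nu_{\sigma\ell}\,e^{\beta\ell},\qquad\nu_{\sigma\ell}\ge0 .
\]
The terms with $j=0$ give $Z_0\ge1$ and $Z_1\ge2/3$. Completing the square,
\[
Z_\sigma(\beta)=e^{n\beta^2/2+3\sigma\beta}\sum_{t\in\beta+\mathbb Z}e^{-nt^2/2-3\sigma t}f_\sigma(e^t).
\]
Since $2/3\le f_\sigma(e^t)\le\frac43me^{m|t|}$, the last sum lies between $e^{-n}$ and $e^n$. That is,
\begin{equation}
\left|\ln Z_\sigma(\beta)-n\beta^2/2-3\sigma\beta\right|\le n .
\label{gauss}
\end{equation}

The difference $\Theta_1[f_1]-\Theta_0[f_0]$ is at most $2^m$ in modulus on the disc, and by construction it has a zero of order $m$ at its center. The Schwarz lemma bounds it by $(10|z-1|)^m$. Equation~(\ref{theta}) carries this bound to every integer $j$:
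\begin{equation}
\left|\frac{Z_1(j+s)}{e^{3j}Z_0(j+s)}-1\right|\le(20|s|)^m,\qquad |s|\le1/10 .
\label{match}
\end{equation}
This is the ambiguity described in Sec.~\ref{small}, with $A=e^3$.

Now let $k$ be the largest multiple of four with $20kr\le e^{-288k^2}$. We assume that $r$ is small enough for $k\ge16$; then $k$ is of the order of $\sqrt{\ln(1/r)}$. Put
\[
M=e^{3nk^2},\qquad N=\left\lfloor\tfrac12M^{1-10/k}\right\rfloor .
\]
For $|s|\le kr$, the right side of Eq.~(\ref{match}) is at most $M^{-2}$. Under hypothesis $\sigma$, for each $\ell$ we independently create a Poisson number $K_\ell$ of bins of weight $e^\ell$, with mean $M\nu_{\sigma\ell}$. Normalizing the weights gives a random $\bq$.

By the Cauchy--Schwarz inequality and Eq.~(\ref{gauss}),
\[
\av{\sum_\ell\left|\frac{K_\ell}M-\nu_{\sigma\ell}\right|e^{3|\ell|}}\le2\sqrt{\frac{Z_\sigma(8)+Z_\sigma(-8)}M}\le\frac{e^{17n}}{\sqrt M}=o(M^{-1/3}).
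\]
So, with probability tending to one as $m\to\infty$, the function $M^{-1}\sum_\ell K_\ell e^{\beta\ell}$ and its derivative are within $M^{-1/3}$ of $Z_\sigma$ and $Z_\sigma'$ on $[0,2]$. Call such a $\bq$ {\em regular}. It has at most $Me^{2n}$ bins. Since $|Z'_\sigma(1)|\le Z_\sigma(2)+Z_\sigma(-2)=o(M^{1/3})$, its entropy is
\[
S=\ln[MZ_\sigma(1)]-Z_\sigma'(1)/Z_\sigma(1)+o(1).
\]
By Eq.~(\ref{match}), the entropies under the two hypotheses differ by $3+o(1)$.

We show that $N$ adaptively chosen samples cannot tell the hypotheses apart. Condition on the internal randomness of the procedure, so that each $\beta_t$ is a function of the earlier coincidences. Give a bin of weight $e^\ell$ the rate $\lambda_\ell(\beta)=e^{\beta\ell-3\sigma}/M$. Attach to the $t$th sample an exponential waiting time $\tau_t$, whose rate is the sum of the rates of all bins at $\beta_t$. Such auxiliary variables remove the normalization of $\bq$, as in Ref.~\cite{jlp}. Given the bins, the joint density of the sampled bins and the times is $\prod_t\lambda_{\ell_t}(\beta_t)\exp(-\sum_\ell K_\ell\psi_\ell)$, where $\psi_\ell=\sum_t\tau_t\lambda_\ell(\beta_t)$.

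The coincidences partition the samples into blocks. Summing over assignments of distinct bins to the blocks, and averaging over the Poisson numbers $K_\ell$ (the Mecke formula \cite{lp}), we find the density of the partition and the times:
\begin{equation}
\exp\left[-M\sum_\ell\nu_{\sigma\ell}\left(1-e^{-\psi_\ell}\right)\right]\ \prod_{\text{blocks }\mathcal B}\left[M\sum_\ell\nu_{\sigma\ell}\,e^{-\psi_\ell}\prod_{t\in\mathcal B}\lambda_\ell(\beta_t)\right].
\label{density}
\end{equation}

Call an outcome {\em good} if $\sum_t\tau_t\le2N$ and every block has fewer than $k/4$ samples. Under $\sigma=0$, outcomes are good with probability tending to one. Indeed, a regular $\bq$ has total rate at least $3/4$ at all allowed $\beta$, which gives the first condition. A bin of weight $e^\ell$ is then drawn with probability at most $2\max(1,e^{2\ell})/M$ at each step. So the probability that $\bq$ is regular and the second condition fails is at most
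\[
(2N/M)^{k/4}M\left[Z_0(0)+Z_0(k/2)\right]=O(1/M).
\]

Expanding $e^{-\psi_\ell}$ in Eq.~(\ref{density}) produces the moments
\[
\mu_\sigma(\beta_1,\dots,\beta_j)=M\sum_\ell\nu_{\sigma\ell}\prod_s\lambda_\ell(\beta_s)=M^{1-j}e^{-3\sigma j}Z_\sigma(\beta_1+\dots+\beta_j).
\]
For $j\le k$, Eq.~(\ref{match}) gives $|\mu_1/\mu_0-1|\le M^{-2}$. By Eq.~(\ref{gauss}), $\mu_0(\beta_1)\le M^{2/k}$, and each further argument, up to $k$ of them, multiplies $\mu_0$ by at most $e^{2n+4nk}/M\le M^{2/k-1}$. For a good outcome, each extra power of $\psi_\ell$ thus costs a factor of at most $2NM^{2/k-1}\le M^{-8/k}$.

We expand until the first omitted term is a moment of order $k$. Since $\psi_\ell\ge0$, that term bounds the remainder. In a block factor, the leading term dominates, the retained terms agree between the hypotheses to relative accuracy $M^{-2}$, and the remainders are $O(M^{-6})$ relative to the leading term. So each of the at most $N$ block factors changes by a factor $1+O(M^{-2})$. In the exponent, the retained terms total $O(M)$ in absolute value and the remainders are $O(M^{-7})$, so the exponent changes by $O(1/M)$. Hence the two densities have ratio $1+O(1/M)$ on good outcomes, and their total variation distance tends to zero.

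No procedure with $N$ samples can therefore be within one nat of $S$, with probability $2/3$, for all regular $\bq$ of both kinds. Given $K$, choose the largest $m$ with $Me^{2n}\le K$. Then $N\ge K^{1-11/k}$ for large $K$. Together with Sec.~\ref{small}, this proves our last result. (For the values of $r$ excluded above, its lower bound is made trivial by enlarging $c_1$.)

\begin{theorem}
\label{narrow}
Fix $0<r\le1/2$ and $0<\epsilon\le1$. Let $N(K)$ be the least number of samples, at adaptively chosen $\beta\in[1-r,1+r]$, that gives $S$ within $\epsilon$ with probability at least $2/3$ for every distribution on at most $K$ bins. There are absolute constants $c_1,c_2>0$ such that, for all sufficiently large $K$,
\[
K^{1-c_1/\sqrt{\ln(1/r)}}\ \le\ N(K)\ \le\ K^{1-c_2/\sqrt{\ln(1/r)}} .
\]
\end{theorem}

\section{Conclusion}

When the temperature can be controlled, coincidences determine the entropy without a prior and without knowledge of the cardinality. Slight heating tests the tail that Bayesian estimators have to assume, and cooling finds the bins in which coincidences are cheapest. With unrestricted cooling, the cost for each admissible distribution is given by Eq.~(\ref{Nstar}), up to the factor in Theorem~\ref{upper}. For a narrow range of temperatures, we have found the order of the best possible saving in the exponent.

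The results assume independent equilibrium samples at exactly known temperature ratios, so they do not apply to a fixed data set such as a text. The polynomial in Theorem~\ref{upper} has a high degree, which we have not tried to reduce, and the two bounds are far apart when $\Lambda$ is large while $N_*$ is small. Reducing this factor, and finding the exact exponent for a given range of temperatures, remain open.

\end{document}
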